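# LIMITS OF APPROXIMATE LIFTING FOR THE COMPLEMENTARITY KNAPSACK POLYTOPE

Claude

*Autonomous unpublished manuscript*

Sequential lifting turns fundamental complementarity inequalities into facets of the complementarity knapsack polytope. De Farias, Johnson, and Nemhauser enclosed each lifting coefficient in an explicit interval. We determine how far these intervals can be improved in polynomial time when the lifting order is part of the input and the data are written in binary. Their midpoints give a valid inequality whose coefficients are at least half of the exact ones. Unless P = NP, no polynomial-time algorithm guarantees a factor $1/2+\varepsilon$, or shortens the intervals by a fixed fraction, even when every special ordered set has two variables. Indeed, a lifting coefficient always lies between 0 and the capacity $b$, and we show that distinguishing a value at most $\varepsilon b$ from a value at least $(1-\varepsilon)b$ is $\Delta_2^p$-complete.

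**1. Introduction.** Let $M$ and $N_i=\{1,\dots,n_i\}$, $i\in M$, be finite index sets, and let $0<a_{ij}\le b$ be rational. The feasible set $S$ of the complementarity knapsack problem consists of the points satisfying

$$\sum_{i\in M}\sum_{j\in N_i}a_{ij}x_{ij}\le b,\qquad 0\le x_{ij}\le 1, \tag{1}$$

$$x_{ij}x_{ij'}=0,\qquad j\ne j',\ i\in M. \tag{2}$$

We write $PS=\operatorname{conv}(S)$ and $d=\sum_i n_i$. The weights $a_{ij}$ within one set are assumed distinct.

Ibaraki (1980) showed that optimization over $S$ is NP-hard but has an approximation scheme. De Farias et al. (2002) began the polyhedral study of $PS$. They showed that every nontrivial sequentially lifted cover inequality comes from a fundamental complementarity inequality (FCI) with the other variables fixed at 0. They also bounded the lifting coefficients and found them exactly for two families. De Farias et al. (2014) generalized these families, and Del Pia et al. (2022) proved that separating them is NP-complete. We know of no earlier result on the complexity of the lifting coefficients themselves.

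For the 0–1 knapsack polytope, a minimal cover inequality can be lifted in any prescribed order in polynomial time if the other variables are fixed at 0 (Zemel 1989). Exact lifting becomes NP-hard when variables may also be fixed at 1 (Chen and Dai 2021). Since fixing at 0 suffices for $PS$, one might expect an efficient algorithm, or at least a good approximation. We show that in the worst case nothing beyond the bounds of 2002 can be guaranteed, unless P = NP.

A *cover* $C$ consists of one variable from each set of some $M_C\subseteq M$, with weights $a_i$ such that

$$\lambda=\sum_{i\in M_C}a_i-b>0.$$

For $i\in M_C$, call $x_{ij}$ *light* if $a_{ij}<a_i$ and *heavy* if $a_{ij}>a_i$. Suppose that a light variable $x_{i'j''}$ has $s=a_{i'}-\lambda-a_{i'j''}>0$. The corresponding FCI is

$$\sum_{ij\in C}a_{ij}x_{ij}+(a_{i'}-\lambda)x_{i'j''}\le b. \tag{3}$$

A *lifting instance* consists of (1), an FCI, and an order of the remaining variables. These variables are released from 0 in that order, and each receives the largest coefficient that keeps the inequality valid. The result is a facet-defining inequality $\alpha x\le b$. We use the following bounds throughout.

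PROPOSITION 1 (de Farias et al. 2002, Propositions 7 and 12). *If $i\notin M_C$, then $\alpha_{ij}=0$. The other variables outside* (3) *satisfy:*

1. $a_{ij}\le\alpha_{ij}\le\max\{a_{ij},a_i-\lambda\}$ *if $x_{ij}$ is light;*
2. $a_i\le\alpha_{ij}\le a_i\max\{1,a_{ij}/(a_i+s)\}$ *if $x_{ij}$ is heavy and $i\ne i'$;*
3. $a_i\le\alpha_{ij}\le a_{ij}$ *if $x_{ij}$ is heavy and $i=i'$.* □

Section 2 collects the positive results, and §3 develops tools for sets of size two. In §4 we prove the matching lower bounds. Section 5 gives two refinements and two open questions.

**2. What can be guaranteed.** Let $\hat\alpha$ agree with (3) on the variables of the FCI, vanish outside $M_C$, and equal the midpoint of the interval in Proposition 1 elsewhere.

PROPOSITION 2. *The inequality $\hat\alpha x\le b$ is valid for $PS$. For every lifting order, $\hat\alpha_{ij}\ge\alpha_{ij}/2$ and $|\hat\alpha_{ij}-\alpha_{ij}|\le b/2$ for all $ij$.*

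PROOF. The estimates hold because all the intervals lie in $[0,b]$. Write $\hat\alpha=(\alpha^L+\alpha^H)/2$, where $\alpha^L$ takes the upper bounds on light variables and the lower bounds on heavy ones, and $\alpha^H$ does the reverse. The validity of both follows from de Farias et al. (2014), but we include a short argument. Let $x\in S$.

For $\alpha^L$, if no positive variable has a coefficient above its weight, use (1). Otherwise some set $i$ contributes at most $a_i-\lambda$, and every other set $k\in M_C$ contributes at most $a_k$.

For $\alpha^H$, only $x_{i'j''}$ has a coefficient above its weight, and the excess is $s$. So assume $x_{i'j''}>0$. If every other set $i\in M_C$ uses weight at most $a_i+s$, each contributes at most $a_i$, and the total is at most $b$. If some set uses weight $\omega>a_i+s$, it contributes $a_i\omega/(a_i+s)\le\omega-s$. This cancels the excess, and (1) applies. □

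EXAMPLE 1. Consider

$$(3x_{11}+x_{12})+(100x_{21}+9x_{22})+(100x_{31}+x_{32})\le111$$

and the FCI $3x_{11}+2x_{12}+9x_{22}+100x_{31}\le111$. Lifting $x_{21}$ first gives $(\alpha_{21},\alpha_{32})=(90,18)$. Lifting $x_{32}$ first gives $(9,99)$. The midpoints are $(49.5,50)$. □

The midpoints ignore the lifting order, so it is natural to hope for more from an algorithm that reads it. Recall that $\Delta_2^p$ is the class of problems decidable in polynomial time with an NP oracle.

PROPOSITION 3. *The vector $\alpha$ can be computed in polynomial time with an NP oracle. For integer data it can be computed, without an oracle, in time polynomial in $d$ and $b$.*

PROOF. A vertex of $PS$ has at most one fractional component, and if it has one, it fills the knapsack. So vertices have polynomial encoding length. Each intermediate inequality has right-hand side $b$ and defines a facet of a coordinate face of $PS$. Its encoding length is therefore bounded by a fixed polynomial.

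The coefficient of the next variable is the minimum, over the vertices of the enlarged face at which this variable is positive, of the slack of the current inequality divided by the variable. Deciding whether this minimum is below a given number is in NP. Binary search and rational reconstruction then find it exactly.

For integer data, each product $a_{ij}x_{ij}$ is an integer at a vertex. Dynamic programming over the sets and the weights $0,\dots,b$ then finds the minimum. □

Let $LPS'$ be the polytope given by (1) and $\sum_jx_{ij}\le1$, $i\in M$. The *strength* of $\alpha x\le b$ is $\max\{\alpha x/b:x\in LPS'\}$.

PROPOSITION 4. *The strength of a lifted FCI lies in $[1,5/4]$.*

PROOF. The inequality is tight on $S$, so its strength is at least 1. A vertex $x\notin S$ of $LPS'$ violates (2) in just one set, where a heavier variable equals some $t$ and a lighter one equals $1-t$ (de Farias et al. 2002, proof of Proposition 10). Replace $(t,1-t)$ by $(0,1)$ to get $x'$, and by $(t,0)$ to get $x''$. Let $e$ be the unit vector of the heavier variable. Then $x',x'',e\in S$ and $x=(1-t)x'+tx''+t(1-t)e$. Hence $\alpha x\le5b/4$. □

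**3. Lifting with complementary pairs.** From now on each set is a pair. It consists of a cover variable $x_i$ of weight $a_i$ and a *partner* $y_i$ of weight $a_i+u_i$. We write the coefficient of $y_i$ as $a_i+g_i$. The pair $i'$ is called pair 0, so $u_0=-(s+\lambda)$ and $g_0=-\lambda$.

At any stage, a *feasible point* is a point of $S$ whose unreleased variables are 0. Its *weight* is the left-hand side of (1), and its *value* is the left-hand side of the current inequality. Thus

$$\text{value}=\text{weight}+\sum_i(g_i-u_i)y_i. \tag{4}$$

By Proposition 1, $g_i-u_i$ is nonpositive for heavy partners and nonnegative for light ones. For a light partner we call it the *bonus*. The bonus of $y_0$ is $s$.

LEMMA 1. *Suppose that proposed coefficients for an initial segment of the lifting order give a valid inequality. Suppose also that each variable of the segment has a* witness: *a feasible point of value $b$ at which it is positive and all later variables are 0. Then the proposed coefficients are the lifting coefficients.*

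PROOF. Use induction along the order. Validity shows that the next lifting coefficient is at least the proposed one, and the witness shows that it is no larger. □

LEMMA 2. *Let the heavy partner $y_r$ be lifted next, and let $\Theta\ge0$. Suppose that every currently feasible point with $x_r=1$ and weight $b-\sigma$ has value at most $b-\min\{\sigma,u_r\}+\Theta$. Then*

$$a_r+g_r\ge(a_r+u_r)\frac{a_r}{a_r+\Theta},\qquad\text{and hence}\qquad u_r-g_r\le\Big(1+\frac{u_r}{a_r}\Big)\Theta.$$

*The hypothesis holds whenever $\Theta$ is at least the sum of the current bonuses.*

PROOF. Release $y_r$, and take a feasible point at which it uses weight $\omega>0$. Let $V$ be the value of the other pairs. We must show that $b-V\ge\omega a_r/(a_r+\Theta)$.

If $\omega\le a_r$, replace $y_r$ by $x_r=\omega/a_r$. Validity gives $b-V\ge\omega$. Otherwise, replace $y_r$ by $x_r=1$. The new point has $\min\{\sigma,u_r\}\ge\omega-a_r$. Validity and the hypothesis give

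$$b-V\ge\max\{a_r,\omega-\Theta\}\ge\frac{\Theta a_r+a_r(\omega-\Theta)}{a_r+\Theta}=\frac{\omega a_r}{a_r+\Theta}.$$

The last assertion follows from (4). □

The *reference point* has $y_0=1$ and $x_i=1$ for $i\ne0$. Its weight is $b-s$ and its value is $b$. For another point satisfying (2) and the bounds, let $\delta_i$ and $\gamma_i$ be the changes in the weight and value of pair $i$. The knapsack constraint reads $\sum\delta_i\le s$, and the lifted inequality reads $\sum\gamma_i\le0$.

For $i\ne0$, we have $\gamma_i=\delta_i\le0$ if $y_i=0$. If $y_i>0$, then

$$\delta_i\le u_i,\qquad\gamma_i=g_i-r_i(u_i-\delta_i),\qquad r_i=\frac{a_i+g_i}{a_i+u_i}. \tag{5}$$

We call $r_i$ the *rate* of $y_i$.

DEFINITION 1. Given $w_i>0$ and $0<\rho_i<1$ for $i=1,\dots,n$, the *base pairs* $1,\dots,n$ have

$$a_i=\frac{\rho_is}{1-\rho_i},\qquad u_i=s+w_i,$$

and the proposed coefficients $g_i=\rho_iw_i$. We also put $\rho_0=1$ and $w_0=\lambda$. □

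These coefficients are the upper bounds of Proposition 1, and they give $r_i=\rho_i$. Call a pair $i\in\{0,\dots,n\}$ *active* if $\delta_i>s$. For these pairs,

$$\gamma_i=\rho_i(\delta_i-s)\ \text{ and }\ \delta_i\le s+w_i\quad\text{if $i$ is active},\qquad\gamma_i\le\min\{\delta_i,0\}\quad\text{otherwise}. \tag{6}$$

To see this, note that $\gamma_i=\rho_i(\delta_i-s)$ whenever the heavier variable of the pair is positive. This is at most $\delta_i$, trivially for $i=0$ and because $\delta_i\ge-a_i$ for $i\ge1$. If the heavier variable is 0, then $\gamma_i\le\delta_i\le0$.

Define $\varphi(t)=0$ for $t\le0$, and for $t>0$ let

$$\varphi(t)=\max\Big\{\sum_{i\in B}\rho_i\xi_i:\ B\subseteq\{0,\dots,n\},\ 0\le\xi_i\le w_i,\ \sum_{i\in B}(s+\xi_i)\le s+t\Big\}. \tag{7}$$

LEMMA 3. *The function $\varphi$ is nondecreasing and subadditive, and $\varphi(t)\le t$ for $t\ge0$.*

PROOF. Only subadditivity for $t,t'>0$ needs an argument. Lay out a solution for $t+t'$ on $[-s,t+t']$, giving each $i\in B$ an idle interval of length $s$ followed by a productive interval of length $\xi_i$. Cut at $t$. The productive parts on the left form a solution for $t$. Each productive part on the right, except possibly the first, has its idle interval inside $[t,t+t']$. So these parts form a solution for $t'$. □

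We use subadditivity as in sequence independent lifting (Wolsey 1977, Gu et al. 2000). Write $u(A)=\sum_{i\in A}u_i$, and define $g(A)$ likewise.

LEMMA 4. *Give the base pairs their proposed coefficients, and fix a point. Let $J$ be a set of pairs in which every positive heavy partner belongs to a base pair. Let $A$ consist of the pairs in $J-\{0\}$ with a positive light partner, and assume that their rates are at least 1. If $\sum_J\delta_i\le s+t$, then*

$$\sum_J\gamma_i\le\varphi(t-u(A))+g(A).$$

PROOF. Let $B$ be the set of active pairs in $J$. Put $\tau_i=u_i-\delta_i$ on $A$, put $\tau_i=\max\{-\delta_i,0\}$ on $J-(A\cup B)$, and let $\tau=\sum\tau_i\ge0$. By (5) and (6),

$$\sum_{J-B}\gamma_i\le g(A)-\tau,\qquad\sum_B\delta_i\le s+t-u(A)+\tau.$$

Hence $\sum_B\gamma_i\le\varphi(t-u(A)+\tau)\le\varphi(t-u(A))+\tau$. □

**4. Hardness of approximate lifting.** We now show that the lifting coefficients and the strength are hard to locate anywhere within their ranges.

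THEOREM 1. *Fix a rational $\varepsilon\in(0,1/8)$. Consider lifting instances with $n_i=2$ for all $i$ whose last two variables are a heavy variable $y_E$ and a light variable $y_F$, with lifting coefficients $\alpha_E$ and $\alpha_F$. The following promise problems are $\Delta_2^p$-complete:*

(a) *Distinguish $\alpha_E\ge(1-\varepsilon)b$, $\alpha_F\le\varepsilon b$ from $\alpha_E\le\varepsilon b$, $\alpha_F\ge(1-\varepsilon)b$.*

(b) *Distinguish strength at least $5/4-\varepsilon$ from strength at most $1+\varepsilon$.*

THEOREM 2. *Fix $\varepsilon\in(0,1/4)$. Unless* P = NP, *no polynomial-time algorithm returns any one of the following for all lifting instances with $n_i=2$:*

1. *a valid inequality $\alpha'x\le b$ with $\alpha'\ge(1/2+\varepsilon)\alpha$;*
2. *numbers $\alpha'_{ij}$ with $|\alpha'_{ij}-\alpha_{ij}|\le(1/2-\varepsilon)b$;*
3. *intervals that contain the $\alpha_{ij}$ and are at most $1-\varepsilon$ times as long as those of Proposition 1.*

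*With $\varepsilon=0$, all three can be found in polynomial time for arbitrary $n_i$.*

The rest of this section proves the two theorems. We reduce from the following problem. We are given $n$ items with integer weights $w_i\ge1$ and integer profits $p_i\ge0$, and positive integers $k$ and $T$ such that some $k$ items weigh at most $T$ in total. Let $\operatorname{opt}(t)$ be the largest profit of exactly $k$ items of total weight at most $t$. The input is *rising* if $\operatorname{opt}(T+1)>\operatorname{opt}(T)$, and *flat* otherwise.

LEMMA 5. *Deciding whether the input is rising is $\Delta_2^p$-hard.*

PROOF. It is $\Delta_2^p$-complete to decide whether $X_\nu=1$ in the lexicographically largest satisfying assignment of a Boolean formula in $X_1,\dots,X_\nu$ (Krentel 1988). We may make the zero assignment satisfying. Convert the formula to 3-CNF with auxiliary variables, and apply the standard reduction to subset sum (Cormen et al. 2009, §34.5.5). This gives positive integers $A_1,\dots,A_k,A^*$ such that the sets $J$ with $\sum_JA_i=A^*$, restricted to $\{1,\dots,\nu\}$, are exactly the satisfying assignments.

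Give item $i$ weight $2A_i+1$ and profit $2^\nu A_i$. Add 1 to the weight of item $\nu$, and add $2^{\nu-i}$ to the profit of each item $i\le\nu$. Append $k$ dummy items of weight 1 and profit 0, and set $T=2A^*+k$.

A set $J$, padded with dummies to size $k$, fits in $T+1$ iff $\sum_JA_i\le A^*$. The most profitable such sets attain equality and encode the largest satisfying assignment. They fit in $T$ iff $\nu\notin J$. □

We now build the lifting instance. Let $\eta=\varepsilon/3$ and $\Pi=\sum p_i$, and put

$$G=(\Pi+1)\max_iw_i,\qquad\kappa=\frac{\eta}{2kG},\qquad\lambda=\eta\kappa,\qquad\rho_i=\frac{\kappa(G+p_i)}{w_i}\le\eta\quad(1\le i\le n),$$

$$s=T+2,\qquad D=(k-1)s+T,\qquad\Gamma=s+2D+1.$$

Let $z_0=\kappa$ and $z_j=z_0+\dots+z_{j-1}=2^{j-1}\kappa$ for $j\ge1$. Let $K$ be the least index with $z_K\ge2\Gamma/\eta^2$, and put $\Lambda=3^{K+1}(\Gamma+z_K)$.

The instance contains the base pairs and the following pairs, all with $a_i=\Lambda$:

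| Pair | $0$ | $Q_0$ | $Q_1$ | $R$ | $L_j\ (0\le j\le K)$ | $H_j\ (1\le j\le K)$ |
|---|---|---|---|---|---|---|
| $u_i$ | $-(s+\lambda)$ | $-D$ | $-(D+1)$ | $s+D+\kappa$ | $-z_j$ | $\Gamma+z_j$ |

There are two more pairs, $E$ and $F$. Put $a_E=2\Gamma/\eta$. Let $\Omega$ be $a_E$ plus the sum, over all pairs other than $E$ and $F$, of the larger weight in the pair. Put $a_F=\Omega/\eta$. The partner $y_F$ has weight 1. The partner $y_E$ has weight $W=\theta a_F$, where $\theta=1$ for part (a) and $\theta=1/2$ for part (b).

Finally, let $b=\sum a_i-\lambda$. Then

$$a_F+1\le b,\qquad a_F\ge(1-\eta)b,\qquad\Omega\le\eta b, \tag{8}$$

and all weights lie in $(0,b]$. The construction takes polynomial time, and the data can be scaled to integers. The partners are lifted in the order

$$1,\dots,n,\ Q_0,\ Q_1,\ R,\ L_0,\ H_1,\ L_1,\ \dots,\ H_K,\ L_K,\ E,\ F.$$

The coefficients of $Q_0$ and $Q_1$ will record $\operatorname{opt}(T)$ and $\operatorname{opt}(T+1)$. The pair $R$ compares them, so that the bonus of $L_0$ is almost 0 in one case and almost $z_0$ in the other. The pairs $H_j,L_j$ repeatedly double this difference until it determines the coefficient of $y_E$. A chain of geometrically growing coefficients also appears in the reduction of Chen and Dai (2021). Here its role is to magnify a gap.

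PROPOSITION 5. *For $h=0,1$, we have $\varphi(D+h)=\kappa(kG+\operatorname{opt}(T+h))$. Lifting gives $g_i=\rho_iw_i$ for the base pairs and $g_{Q_h}=-\varphi(D+h)$. Moreover,*

$$\varphi(t)\le\eta t\qquad\text{for }t=0\text{ and for }t\ge\kappa. \tag{9}$$

PROOF. An optimal choice of $k$ items, with $\xi_i=w_i$, attains the stated value in (7). Conversely, $s+D+h<(k+1)s$, so $|B|\le k$. If $B$ contains fewer than $k$ of the items $1,\dots,n$, the objective is at most $\lambda+\kappa((k-1)G+\Pi)\le\kappa kG$.

Otherwise $B$ consists of $k$ of these items, and $\sum_B\xi_i\le T+h$. If $\sum_Bw_i\le T+h$, the stated value is an upper bound. If not, then $\sum_B(w_i-\xi_i)\ge1$. Since each $\rho_i\ge\kappa\Pi$, the objective is then at most $\kappa kG$.

By Lemmas 3 and 4, the proposed coefficients give $\sum\gamma_i\le\varphi(-u(A))+g(A)\le0$ at every feasible point, where $A\subseteq\{Q_0,Q_1\}$. A witness for base pair $i$ has $\delta_i=s$ and agrees with the reference point elsewhere. A witness for $Q_h$ has $y_{Q_h}=1$ and $\delta_i=s+\xi_i$, $i\in B$, for an optimal solution of (7) at $t=D+h$. So Lemma 1 applies.

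For (9), let $t\ge\kappa$. The objective of (7) is at most $\eta t$ if $0\notin B$. It is at most $\lambda=\eta\kappa$ if $B=\{0\}$, and at most $\lambda+\eta(t-s)\le\eta t$ otherwise. □

The base pairs are lifted as in Theorem 2 of de Farias et al. (2002). Thus the first light variable lifted after that closed form already has a coefficient that determines $\operatorname{opt}(T)$.

Let $v=\varphi(D)$. We have $v\le1$ by the choice of $\kappa$, and $v\le\eta D$ by (9). Also, $\varphi(D+1)=v$ for a flat input, and $\varphi(D+1)\ge v+\kappa$ for a rising one. To *switch* a list of pairs means to start from the reference point and set $(x_i,y_i)=(0,1)$ in those pairs.

PROPOSITION 6. *If the input is flat, then $g_R=v$, $g_{L_j}=-\eta z_j$, and $g_{H_j}=2v+\eta z_j$ for all $j$.*

PROOF. We apply Lemma 1. The witnesses are as follows.

- For $R$, switch $Q_1,R$.
- For $L_0$, switch $L_0$ and set $(x_0,y_0)=(1,0)$.
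- For $H_j$, switch $Q_0,Q_1,L_0,\dots,L_{j-1},H_j$.
- For $L_j$ with $j\ge1$, switch $Q_0,Q_1,H_j,L_j$.

Each has $\sum\delta_i\le s$ and $\sum\gamma_i=0$.

For validity, fix a feasible point. With the proposed coefficients, the light partners have rate at least 1, while $y_R$ and the $y_{H_j}$ have rate at least $1/2\ge\eta$. By (5), when the partner of $Q_h$, $R$, $L_j$ or $H_j$ is positive,

$$\gamma_i-\eta\delta_i\le\psi_i:=g_i-\eta u_i.$$

These numbers are

$$\psi_{Q_h}=\eta(D+h)-v\ge0,\qquad\psi_R\le-\eta s,\qquad\psi_{L_j}=0,\qquad\psi_{H_j}=-\eta s-\psi_{Q_0}-\psi_{Q_1}.$$

Every other pair has $\gamma_i-\eta\delta_i\le0$. For active pairs this follows from (6), using $\rho_i\le\eta$ for $i\ge1$ and $\lambda\le\eta s$ for $i=0$.

Let $q$ be the number of positive variables among $y_{Q_0},y_{Q_1}$. Let $z$ be the sum of the $z_j$ with $y_{L_j}>0$. By (9), $\varphi(z)\le\eta z$.

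*Case 1: some $y_{H_j}>0$, or $y_R>0$ and $q=0$.* Then $\sum(\gamma_i-\eta\delta_i)\le-\eta s$. Since $\sum\delta_i\le s$, we get $\sum\gamma_i\le0$.

*Case 2: all $y_{H_j}=0$ and $y_R=0$.* Lemmas 3 and 4, with $\varphi(D+1)=v$, give

$$\sum\gamma_i\le\varphi\big(z+q(D+1)\big)-\eta z-qv\le0.$$

*Case 3: all $y_{H_j}=0$, $y_R>0$, and $q\ge1$.* Let $\tau=u_R-\delta_R\ge0$, so that $\gamma_R\le v-\eta\tau$. Apply Lemma 4 to the pairs other than $R$, with $t=\tau-u_R$. Since $u_R\ge D+2$,

$$\sum\gamma_i\le v-\eta\tau+\varphi\big((\tau-1)+z+(q-1)(D+1)\big)-\eta z-qv\le\varphi(\tau-1)-\eta\tau.$$

If $\tau\le1$, then $\varphi(\tau-1)=0$. Otherwise $\varphi(\tau-1)\le\varphi(\tau)\le\eta\tau$ by (9). Hence $\sum\gamma_i\le0$. □

PROPOSITION 7. *If the input is rising, the bonuses sum to at most $2\Gamma$ after $L_K$ is lifted.*

PROOF. The bonuses of $y_0$ and $y_{Q_0}$ sum to $\Theta=s+D-v$. We check the hypothesis of Lemma 2 for $R$ with this $\Theta$. Take a feasible point of weight $b-\sigma$ just before $R$ is lifted.

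- If $y_{Q_1}=0$, use (4).
- If $\sigma\le D+1$, then $\sigma\le\Theta$, because $s\ge2$ and $v\le1$. So validity suffices.
- If $y_{Q_1}>0$ and $\sigma>D+1$, apply Lemma 4 with $t=-\sigma$. For both $A=\{Q_1\}$ and $A=\{Q_0,Q_1\}$ it gives $\sum\gamma_i\le-\varphi(D+1)\le-v-\kappa=\Theta-u_R$.

Put $\zeta=3^{-K-1}$. Then $u_i/a_i\le\zeta$ for $R$ and for every $H_j$. Lemma 2 gives $u_R-g_R\le(1+\zeta)\Theta$.

Let $\beta_j$ be the bonus of $y_{L_j}$, and let $\Theta_j=\beta_0+\dots+\beta_j$. Switching $Q_0,R,L_0$ gives a point of weight exactly $b$. By (4) and validity,

$$\beta_0\le(u_R-g_R)-\Theta\le\zeta\Gamma.$$

Let $\Theta^*\le\Gamma$ be the total bonus of $y_0,y_{Q_0},y_{Q_1}$. For $j\ge1$, the last assertion of Lemma 2 gives

$$u_{H_j}-g_{H_j}\le(1+\zeta)(\Theta^*+\Theta_{j-1}).$$

Switching $Q_0,Q_1,H_j,L_j$ also gives weight exactly $b$. Therefore

$$\beta_j\le(u_{H_j}-g_{H_j})-\Theta^*\le\zeta\Gamma+2\Theta_{j-1}.$$

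So $\Theta_j\le3\Theta_{j-1}+\zeta\Gamma$, and $\Theta_K\le3^{K+1}\zeta\Gamma=\Gamma$. The total bonus is $\Theta^*+\Theta_K\le2\Gamma$. □

PROOF OF THEOREM 1. Membership in $\Delta_2^p$ follows from Proposition 3, with linear programming for (b). For hardness we use Lemma 5 and the instance above.

Suppose that the input is rising. Proposition 7, Lemma 2, and (8) give

$$\alpha_E\ge\frac{Wa_E}{a_E+2\Gamma}=\frac{W}{1+\eta}\ge(1-2\eta)\theta b. \tag{10}$$

Suppose that it is flat. Switch $L_K$ and set $(x_E,y_E)=(0,z_K/W)$. This point is feasible, since $z_K\le W$ and its weight is $b-s-a_E$. By Proposition 6, its value is $b-\eta z_K-a_E+\alpha_Ez_K/W$. Hence

$$\alpha_E\le W\Big(\eta+\frac{a_E}{z_K}\Big)\le2\eta\theta b. \tag{11}$$

In both cases,

$$b-\alpha_E-\Omega\le\alpha_F\le b-\alpha_E. \tag{12}$$

The upper bound holds because the point with $y_E=y_F=1$ and all other variables 0 is in $S$. The lower bound holds because, by Proposition 1, the pairs other than $F$ contribute at most $\alpha_E+\Omega$ at any point.

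For $\theta=1$, inequalities (8) and (10)–(12) prove (a).

Let $\theta=1/2$. The point with $x_F=y_F=1/2$, $y_E=1$, and all other variables 0 lies in $LPS'$. For a rising input its value is at least

$$\tfrac12(a_F+b-\Omega+\alpha_E)\ge\big(\tfrac54-\tfrac32\eta\big)b.$$

For a flat input, every point of $LPS'$ has value at most $b+\alpha_E+\Omega\le(1+2\eta)b$. This proves (b). □

PROOF OF THEOREM 2. Use the instances of Theorem 1(a), with a rational accuracy at most $\varepsilon/3$. An output of type 1 has $\alpha'_E>b/2$ for a rising input and $\alpha'_F>b/2$ for a flat one. Validity forces $\alpha'_E+\alpha'_F\le b$, so these two outcomes exclude each other. An output of type 2 has $\alpha'_E>b/2$ exactly when the input is rising. The same is true of the midpoint of an interval of type 3, whose error is at most $(1-\varepsilon)b/2$. Each output therefore decides an NP-hard problem. The assertion for $\varepsilon=0$ follows from Propositions 1 and 2. □

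**5. Extensions and further research.** The accuracy in Theorem 1 can be exponentially small. For an input of length $N$, the construction has $K=3\log_2(1/\varepsilon)+O(N)$, and hence $d=12\log_2(1/\varepsilon)+O(N)$. Taking $\log_2(1/\varepsilon)$ to be a large multiple of $N$ proves the theorem with $\varepsilon=2^{-d/13}$.

The gap for $\alpha_E$ also holds for a natural lifting order. The proofs use only that the cover weights of the pairs in the table are at least $\Lambda$, and the base pairs can be lifted in any order. Sort the base pairs by partner weight, let the later cover weights grow sufficiently along the order, and delete $y_F$. Distinguishing $\alpha_E\le\varepsilon b$ from $\alpha_E\ge(1-\varepsilon)b$ then remains $\Delta_2^p$-complete when the variables outside the FCI are lifted by increasing weight.

Our lower bounds need large numbers, by Proposition 3. They also concern a prescribed order, so they do not prevent an algorithm from choosing an order that is easy to lift. We do not know whether the factor $1/2$ can be improved when the order alternates between light and heavy variables only a bounded number of times. We also do not know how well one can approximate the largest violation of a given point over all lifting orders.
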